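# The price of wiring in sensory tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzen and DeDeo argued that an organism can fix its number of sensory neurons in advance, because large random environments share one rate-distortion function. The wiring of those neurons must still be learned. How much learning does this take? We answer in their ensemble of $N$ states, with Dirichlet frequencies and i.i.d. confusion costs. We assume costs of finite variance whose support reaches zero, and a fixed positive distortion below the mean cost. If the costs have a density, coming within $\epsilon$ of the rate-distortion function takes $(1+o(1))\frac{vN}{4\epsilon}\ln\frac1\epsilon$ nats of information about the environment, for $\sqrt{\ln N/N}\ll\epsilon\ll1$ and an explicit constant $v$. There is also a sharp threshold: below an explicit number of learned nats per state, the required rate is no longer bounded and grows like $\ln N$.

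---

A sensory system is specified by how many neurons it has and by how they are connected. A genome can easily encode the first, but has little room for the second [1]. Neither can be tuned genetically to features of the world that change in every generation.

Marzen and DeDeo [2] proposed that, for neuron number, no tuning is needed. They drew environments at random and gave evidence that the rate-distortion function, their proxy for neuron number, concentrates on one curve as environments grow. They called this weak universality. They also observed numerically that good codebooks differ greatly between environments. That observation leaves room for a stronger universality: a modest stock of prefabricated sensors might contain a nearly optimal one for almost every environment.

Here we rule this out, and determine how large the stock must be. A bounded rate is possible only if the organism learns a definite number of nats for every state of its world. To approach the rate-distortion function, it must learn an unbounded number of nats per state. Both lower bounds are matched by constructions, including their constants.

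We know of no earlier lower bound on this quantity. A companion to Ref. [2] gives a hard-wired sensor whose rate grows like $\ln N$ [3], and we show that its leading constant is optimal. The capacity of large random channels is known to concentrate [4]. A single code can serve many distortion measures with little or no loss of rate [5–7], but in those results the encoder is told the measure in full, which is the resource we count. The closest formalism is the "codebook of codes" of Chou, Effros and Gray [8], who treat source families of fixed dimension.

## Relating plasticity to a repertoire of sensors

An environment has states $x\in\{1,\dots,N\}$ with probabilities $p_x=G_x/\sum_{x'}G_{x'}$. The $G_x$ are independent copies of a gamma variable $G$ with shape $\alpha$ and mean one, so $p$ is Dirichlet. Perceiving $x$ as $y$ costs $d_{xy}$. We set $d_{xx}=0$, and the other costs are independent copies of a variable $Z$ with law $\rho$, independent of $p$.

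Throughout, $\alpha>0$ is fixed, and $\rho$ is a fixed law on $[0,\infty)$ with mean $\mu$, finite variance, and $0$ in its support. The tolerated distortion $D$ is fixed, with $0<D<\mu$. The exponential and lognormal examples of Ref. [2] qualify. Information is measured in nats.

A *sensor* is a stochastic matrix $W$, where $W_{xy}$ is the probability of perceiving $x$ as $y$. With $q=pW$ the distribution of percepts, its rate and distortion are

$$I_W=\sum_{x,y}p_xW_{xy}\ln\frac{W_{xy}}{q_y},\qquad D_W=\sum_{x,y}p_xW_{xy}d_{xy}.$$

The sensor *serves* the environment at $(R,D)$ if $I_W\le R$ and $D_W\le D$. As in Ref. [2], rate stands in for neuron number.

An organism that extracts $B$ nats from its surroundings can select one of $e^B$ wirings. Fix $\delta\in(0,1)$, and define the required *plasticity* as

$$B_N(R,D)=\min\big\{\ln|\mathcal W| : \mathbb P(\text{some }W\in\mathcal W\text{ serves at }(R,D))\ge\delta\big\}.$$

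The repertoire $\mathcal W$ is chosen before the environment. The selection from it may use complete knowledge of the environment and unlimited computation, so our lower bounds hold for every learning rule. None of our asymptotic formulas depends on $\delta$.

Three quantities enter the answer. Let $M(s)=\mathbb Ee^{-sZ}$, and let $\beta>0$ be the unique maximizer of $-sD-\ln M(s)$. Put

$$\bar R=-\beta D-\ln M(\beta),\qquad v=\frac{M(2\beta)}{M(\beta)^2}-1,\qquad h(\epsilon)=H\!\left(\left\lfloor \frac{e^{-\beta Z/2}}{\sqrt\epsilon}\right\rfloor\right).\tag{1}$$

The first will turn out to be the limiting rate-distortion function. The second is the relative variance of a Boltzmann weight. The third is the entropy of one cost recorded to finite precision.

We use two standard facts about quantized entropy as $\epsilon\to0$ [9]. First, $h(\epsilon)\to H(\rho)$, the Shannon entropy of $\rho$, taken to be infinite unless $\rho$ is discrete. Second, $h(\epsilon)\sim\frac12\ln\frac1\epsilon$ if $\rho$ has a density.

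## Limits to the universality of wiring

We begin with nearly optimal sensors.

**Theorem 1.** *Let $\epsilon=\epsilon_N\to0$ with $\epsilon/\sqrt{\ln N/N}\to\infty$. Then*

$$B_N(\bar R+\epsilon,D)=(1+o(1))\,N\,\frac{v}{2\epsilon}\,h(\epsilon).\tag{2}$$

*In particular, $B_N\sim\frac{vN}{4\epsilon}\ln\frac1\epsilon$ if $\rho$ has a density, and $B_N\sim\frac{vN}{2\epsilon}H(\rho)$ if $\rho$ is discrete with finite entropy.*

The proof also shows that the environment's own rate-distortion function is $\bar R+o(\epsilon)$ with high probability. The excess $\epsilon$ may therefore be measured from either.

The mechanism has two parts. A sensor with percept distribution $q$ wastes about $\frac v2\sum_yq_y^2$ nats, so it needs about $v/2\epsilon$ percepts. This is the diversification effect familiar from Kelly portfolios [10] and importance weighting [11]. Near-optimality then forces the sensor to contain an accurate copy of almost every cost attached to those percepts. There are $N$ such costs per percept, and each takes $h(\epsilon)$ nats. The appendix gives the full argument, along with the other proofs.

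One might hope to avoid learning by adding a few neurons. The opposite limit shows how far that can go. Define

$$b_c(D)=\max_{s\ge0}\big\{-sD-\mathbb E\ln M(sG)\big\}.\tag{3}$$

The slope at $s=0$ and Jensen's inequality give $0<b_c(D)<\bar R$.

**Theorem 2.** *If $R_N\to\infty$ and $R_N/\ln N\to\theta\in[0,1)$, then $B_N(R_N,D)/N$ converges to*

$$b(\theta,D)=\min_{0\le a\le1}\ \sup_{s,\lambda\ge0}\Big\{-sD-\lambda\theta-\mathbb E\ln\big[ae^{-\lambda G}+(1-a)M(sG)\big]\Big\},\tag{4}$$

*and $b(0,D)=b_c(D)$. Moreover:*

1. *With plasticity $bN$, where $b>b_c(D)$, a rate bounded in $N$ suffices.*
2. *With plasticity $bN$, where $b<b_c(D)$, the rate must be at least $c\ln N$ for some $c>0$.*
3. *With plasticity $o(N)$, the least rate is $(1-D/\mu+o(1))\ln N$, and one hard-wired sensor attains it.*

Between these limits, plasticity obeys a weak universality of its own. Let $V=(G,Z_1,\dots,Z_K)$ have independent coordinates, with $Z_k\sim\rho$. Let $b_*(R,D)$ be the infimum of $I(V;w)$ over all $K$, all probability vectors $q$ of length $K$, and all random probability vectors $w$ of length $K$ such that

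$$\mathbb E\big[G\,\mathrm{KL}(w\|q)\big]\le R,\qquad \mathbb E\Big[G\sum_kw_kZ_k\Big]\le D.$$

**Theorem 3.** *For fixed $R>\bar R$ and every small $\gamma>0$,*

$$b_*(R+\gamma,D+\gamma)\le\liminf_{N}\frac{B_N(R,D)}N\le\limsup_{N}\frac{B_N(R,D)}N\le b_*(R-\gamma,D-\gamma).$$

The function $b_*$ is monotone, so it has at most countably many jumps on each diagonal line. Hence $B_N/N\to b_*$ for almost every such $(R,D)$.

Finally, the lower bounds survive three natural ways of helping the organism.

**Theorem 4.** *Let $\epsilon$ be as in Theorem 1, and let $R_N$ and $\theta$ be as in Theorem 2.*

1. *Suppose each sensor may be a function of $p$. Then (2) still holds, as do statements 1–3 of Theorem 2, and $\liminf B_N(R_N,D)/N\ge b_c(D+\mu\theta)$. These lower bounds also apply to repertoires of block codes of any length.*
2. *Suppose the repertoire may depend on hints $U_{xy}$, where the off-diagonal pairs $(d_{xy},U_{xy})$ are i.i.d. copies of $(Z,U)$, independent of $p$. Then (2) holds with the entropy in $h$ conditioned on $U$, provided that this conditional entropy diverges as $\epsilon\to0$.*
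3. *Suppose a learner knows $p$, has unlimited memory, and adaptively inspects exact values of individual costs. To serve at $(\bar R+\epsilon,D)$ with probability $\delta$, a budget of $(1+o(1))Nv/2\epsilon$ inspections is necessary and sufficient.*

## Consequences for developing organisms

Neuron number can be independent of the size of the environment only if the organism is sufficiently plastic. For exponential costs of mean one,

$$\bar R=\ln\frac1D-1+D,\qquad v=\frac{(1-D)^2}{D(2-D)},\qquad b_c=\max_{s\ge0}\{\mathbb E\ln(1+sG)-sD\}.$$

At $D=0.1$ and $\alpha=1$, these are about $1.40$, $4.26$ and $1.04$. An organism that learns one nat per state then needs ever more neurons as its world grows, while one that learns $1.1$ does not. The parameter $\alpha$ is absent from $\bar R$ but appears in this threshold.

Far above the threshold, returns diminish. For costs with a density, inverting (2) shows that $b$ learned nats per state leave an excess rate of $(1+o(1))\,v\ln b/(4b)$, for $1\ll b\ll\sqrt{N\ln N}$. Halving the excess roughly doubles the learning. If learning is costly, a sensor that lies above the rate-distortion curve need not be poorly adapted.

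Bet-hedging [12] is no substitute. The proof of Theorem 1 bounds the success probability of each individual sensor on an event of high probability. By Markov's inequality, whatever distribution of wirings a population adopts in advance, typically at most a fraction $e^{-(1-o(1))B_N}$ of its members is $\epsilon$-optimal.

Inheritance helps only in a limited way. Let $\rho$ have a density, and let the hints in Theorem 4 be the parent's entire cost matrix. If each cost is redrawn with a fixed probability $\phi>0$, the conditional entropy is $\phi h+O(1)$, so the required plasticity is multiplied by $\phi$. If each cost has a density given its parental value, the leading term does not change at all, however small the fixed perturbation is.

Two questions remain. We have no closed form for $b_*$. And for $\epsilon=O(\sqrt{\ln N/N})$ we have only a lower bound, $B_N\ge N^{3/2-o(1)}$, which follows from (2) by monotonicity.

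## References

1. A. M. Zador, A critique of pure learning and what artificial neural networks can learn from animal brains, *Nat. Commun.* **10**, 3770 (2019).
2. S. Marzen and S. DeDeo, Weak universality in sensory tradeoffs, *Phys. Rev. E* **94**, 060101 (2016); arXiv:1606.04057.
3. S. E. Marzen and S. DeDeo, The evolution of lossy compression, *J. R. Soc. Interface* **14** (2017); arXiv:1506.06138.
4. T. Sutter, D. Sutter and J. Lygeros, Capacity of random channels with large alphabets, arXiv:1503.04108.
5. A. Mahmood and A. B. Wagner, Lossy compression with universal distortion, arXiv:2110.07022.
6. N. Merhav, $D$-semifaithful codes that are universal over both memoryless sources and distortion measures, arXiv:2203.03305.
7. A. Harbuzova, O. Ordentlich and Y. Polyanskiy, Price of metric universality in vector quantization is at most 0.11 bit, arXiv:2602.05790.
8. P. A. Chou, M. Effros and R. M. Gray, A vector quantization approach to universal noiseless coding and quantization, *IEEE Trans. Inf. Theory* **42**, 1109 (1996).
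9. A. Rényi, On the dimension and entropy of probability distributions, *Acta Math. Acad. Sci. Hungar.* **10**, 193 (1959).
10. P. Laureti, M. Medo and Y.-C. Zhang, Analysis of Kelly-optimal portfolios, arXiv:0712.2771.
11. J. Domke and D. Sheldon, Importance weighting and variational inference, *NeurIPS* (2018).
12. M. C. Donaldson-Matasci, C. T. Bergstrom and M. Lachmann, The fitness value of information, *Oikos* **119**, 219 (2010).
13. R. E. Blahut, Computation of channel capacity and rate-distortion functions, *IEEE Trans. Inf. Theory* **18**, 460 (1972).
14. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Ch. 10.

## Appendix: Plasticity near and far from the rate-distortion function

We write "w.h.p." for "with probability tending to one." The parameter $\gamma>0$ is small and fixed, and is sent to zero after $N\to\infty$. Constants $c,C>0$ depend only on $\rho,\alpha,D$ unless subscripted.

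Two observations recur.

- If an event $\mathcal T$ holds w.h.p. and $\mathbb P(W\text{ serves},\mathcal T)\le e^{-B}$ for every $W$, a union bound gives $B_N\ge B-O(1)$.
- In constructions, we replace the zero diagonal by independent copies of $Z$. This can only raise distortion, and it makes the rows i.i.d.

### A. The lower bound in Theorem 1

Put $\eta=\sqrt{\ln N/N}$, $A=\{x:p_x\ge\gamma/N\}$ and $\gamma'=\gamma+\mathbb P(G\le2\gamma)$. Note that $\gamma'\to0$ with $\gamma$. By the law of large numbers, w.h.p.

$$\sum_xp_x^2\le C/N,\qquad |A|\ge(1-\gamma')N+1.$$

Condition on such a $p$. All estimates below are uniform in it.

*Step 1: a good sensor uses many percepts.* Let $g_{xy}=e^{-\beta d_{xy}}/M(\beta)$. These weights are bounded, and off the diagonal they have mean one. Write $m_j$ for their central moments, so $m_1=0$ and $m_2=v$.

Let $\mathcal T_0$ be the event that, for $j=1,2,3$ and all $y_1,\dots,y_j$,

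$$\Big|\sum_xp_x\prod_{i\le j}(g_{xy_i}-1)-m_j\mathbf 1\{y_1=\dots=y_j\}\Big|\le C\eta.$$

Rows meeting the diagonal contribute $O(N^{-1/2})$. Hoeffding's inequality and a union bound show that $\mathcal T_0$ holds w.h.p. for large $C$. On $\mathcal T_0$, simultaneously for all probability vectors $q$, the sums $S_x=\sum_yq_yg_{xy}$ satisfy

$$\sum_xp_x(S_x-1)^j=m_j\sum_yq_y^j+O(\eta),\qquad j=1,2,3.\tag{A1}$$

Suppose $\mathcal T_0$ holds and $W$ serves at $(\bar R+\epsilon,D)$. Take $q=pW$. The Lagrangian identity behind Blahut's algorithm [13], followed by the log-sum inequality, gives

$$\epsilon\ge I_W-\bar R+\beta(D_W-D)=\sum_{x,y}p_xW_{xy}\ln\frac{W_{xy}}{q_yg_{xy}}\ge-\sum_xp_x\ln S_x.\tag{A2}$$

For $0<S\le1/M(\beta)$ we have $-\ln S\ge-(S-1)+\frac12M(\beta)^2(S-1)^2$. With (A1), this gives $\sum q_y^2=O(\epsilon)$, and hence $\sum q_y^3=O(\epsilon^{3/2})$.

For all $S>0$ we also have $-\ln S\ge-(S-1)+\frac12(S-1)^2-\frac13(S-1)^3$. Using (A1) again,

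$$\sum_yq_y^2\le(1+o(1))\frac{2\epsilon}v.\tag{A3}$$

The same calculation shows that $I_W\ge\bar R-O(\eta)$ whenever $D_W\le D$.

*Step 2: it memorizes their costs.* Put

$$u_{xy}=e^{-\beta d_{xy}/2},\qquad \hat u_{xy}=\sqrt{M(\beta)W_{xy}/q_y}\quad(q_y>0).$$

The numbers $\hat u_{xy}$ depend on $W$ and $p$, but not on $d$. Apply $a\ln(a/b)\ge a-b+(\sqrt a-\sqrt b)^2$ to the double sum in (A2). Using (A1) with $j=1$, and $M(\beta)\le1$, we obtain

$$\sum_yq_y\sum_xp_x(\hat u_{xy}-u_{xy})^2\le\epsilon+O(\eta)\le2\epsilon.$$

Call column $y$ *memorized* if $q_y>0$ and

$$\sum_{x\in A\setminus\{y\}}(\hat u_{xy}-u_{xy})^2\le2\epsilon N/\gamma^2.\tag{A4}$$

By Markov's inequality, memorized columns carry $q$-mass at least $1-\gamma$. By Cauchy–Schwarz, there are at least $(1-\gamma)^2/\sum q_y^2$ of them. By (A3), their number is therefore at least

$$k=\lceil(1-3\gamma)v/2\epsilon\rceil.$$

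*Step 3: a fixed sensor rarely memorizes a typical column.* Let $n=|A\setminus\{y\}|$ and $h=h(\epsilon)$. We construct an event $\mathcal T_y$, depending on column $y$ but not on $W$, that fails with probability $o(1/N)$ and satisfies

$$\mathbb P(y\text{ is memorized},\mathcal T_y)\le e^{-(1-3\gamma)nh}\quad\text{for every }W.\tag{A5}$$

First suppose $H(\rho)=\infty$, so that $h\to\infty$. Record each entry by its cell $\lfloor u_{xy}/\sqrt\epsilon\rfloor$, and let $\iota$ be minus the logarithm of that cell's probability. Then $\mathbb E\iota=h$. There are at most $N$ cells, so $\mathbb P(\iota>\ln N+t)\le e^{-t}$ and $\mathbb E\iota^2\le C\ln^2N$.

Let $\mathcal T_y$ require that the $n$ values of $\iota$ sum to at least $(1-\gamma)nh$. Chernoff's bound, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, bounds its failure probability by $\exp(-n\gamma^2h^2/(2\mathbb E\iota^2))=o(1/N)$.

Under (A4), the vector of cells lies within Euclidean distance $C_\gamma\sqrt n$ of the fixed vector $\hat u_{\cdot y}/\sqrt\epsilon$. Since $\sum_{z\in\mathbb Z}e^{-(z-t)^2}\le3$ for all $t$, such a ball contains at most $3^ne^{C_\gamma^2n}$ integer points. Each point allowed by $\mathcal T_y$ has probability at most $e^{-(1-\gamma)nh}$. As $h\to\infty$, (A5) follows.

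Now suppose $H=H(\rho)<\infty$, so that $h\le H$. Choose $\tau\in(0,1/4)$ such that the binary entropy of $2\tau$ is at most $\gamma H/2$. Choose a finite set $\Omega$ of atoms, of mass at least $1-\tau$, such that merging all other atoms into one blank symbol leaves entropy at least $(1-\gamma)H$.

Let $\mathcal T_y$ require that the resulting string of $n$ symbols has at most $2\tau n$ blanks and has probability at most $e^{-(1-2\gamma)nH}$. By Hoeffding's inequality, this fails with exponentially small probability.

Round each $\hat u_{xy}$ to the nearest point of $\{e^{-\beta z/2}:z\in\Omega\}$. These points are a fixed distance apart, so under (A4) the rounding identifies all but $o(n)$ of the nonblank symbols. At most $e^{n\gamma H/2+o(n)}$ strings are thus compatible with (A4) and $\mathcal T_y$. Again (A5) follows.

*Step 4: combining columns.* The event $\mathcal T=\mathcal T_0\cap\bigcap_y\mathcal T_y$ holds w.h.p. Columns are independent, so a union bound over sets of $k$ columns gives

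$$\mathbb P(W\text{ serves},\mathcal T\mid p)\le\Big(Ne^{-(1-3\gamma)(1-\gamma')Nh}\Big)^k.$$

Since $h$ is bounded away from zero, $\ln N=o(Nh)$. Letting $\gamma\to0$ proves the lower bound. ∎

### B. The upper bound in Theorem 1

Take $K=\lceil(1+\gamma)v/2\epsilon\rceil$, which is less than $N$ for large $N$, and a large fixed integer $m$. Divide the range of $e^{-\beta Z/2}$ into cells of width $r=\sqrt\epsilon/m$. A cell has entropy $h(\epsilon/m^2)=(1+o(1))h(\epsilon)$. Indeed, the two entropies differ by at most $\ln m$, and they have the same limit if they are bounded.

Let $\hat Z=\mathbb E[Z\mid\text{cell}]$. For independent costs $Z_1,\dots,Z_K$, define

$$w^s_k=\frac{e^{-s\hat Z_k}}{\sum_je^{-s\hat Z_j}},\qquad L(s)=-\mathbb E\ln\Big(\frac1K\sum_ke^{-s\hat Z_k}\Big).$$

The function $L$ is concave and differentiable. Because $w^s$ depends only on the cells,

$$L'(s)=\mathbb E\sum_kw_k^sZ_k,\qquad L(s)-sL'(s)=\mathbb E\,\mathrm{KL}(w^s\|\mathrm{unif}).$$

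We claim that, uniformly for $|s-\beta|\le\epsilon^{1/4}$,

$$0\le L(s)+\ln M(s)\le Cr^2+\frac{v+o(1)}{2K}.\tag{B1}$$

The left inequality is Jensen's. For the right one, put $\hat M(s)=\mathbb Ee^{-s\hat Z}$ and separate the two sources of error.

*Finite precision.* Within a cell, $e^{-sZ/2}$ lies in an interval $[u_0,u_0+2r]$. For $s\ge\beta$ this is a Lipschitz bound. For $s<\beta$ it follows from $r^{s/\beta}\le2r$.

If $u_0\le2r$, the gap $\mathbb E[e^{-sZ}\mid\text{cell}]-e^{-s\hat Z}$ is at most $16r^2$. Otherwise, $sZ$ has conditional variance at most $(2r/u_0)^2$, and Taylor's theorem bounds the gap by $\frac12(2u_0)^2(2r/u_0)^2=8r^2$. Hence $\ln M(s)-\ln\hat M(s)\le Cr^2$.

*Finitely many percepts.* Let $S$ be the average of the $K$ variables $e^{-s\hat Z_k}/\hat M(s)$. These are uniformly bounded, with mean one and variance $v+o(1)$. We have

$$L(s)+\ln\hat M(s)=\mathbb E[S-1-\ln S].$$

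Where $S\ge1-K^{-1/4}$, the integrand is at most $(\frac12+o(1))(S-1)^2$. Elsewhere it is at most $sK^{-1}\sum_k\hat Z_k$, by Jensen's inequality. By symmetry and independence, that region contributes at most

$$s\mu\;\mathbb P\Big(\frac1K\sum_{k\ge2}\frac{e^{-s\hat Z_k}}{\hat M(s)}<1-K^{-1/4}\Big)\le Ce^{-c\sqrt K}.$$

This proves (B1).

*Meeting the distortion constraint.* Let $D'=D-\kappa\epsilon$ for a small fixed $\kappa>0$. By (B1), the concave function $L(s)-sD'$ is at least $\bar R$ at $s=\beta$. It is at most $\bar R-c\sqrt\epsilon+O(\epsilon)$ at $s=\beta\pm\epsilon^{1/4}$. It therefore has a maximizer $s_*$ between these points.

The rule $w^{s_*}$ has mean distortion exactly $D'$. Its mean divergence from the uniform vector is

$$L(s_*)-s_*D'\le\bar R+\epsilon\Big(2\beta\kappa+\frac C{m^2}+\frac1{1+\gamma}+o(1)\Big)\le\bar R+(1-\kappa)\epsilon,$$

provided that $\kappa$ is small and $m$ is large in terms of $\gamma$.

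*The repertoire.* Apply $w^{s_*}$ to the first $K$ costs in each row, obtaining a sensor $W$. Then $I_W\le\sum_xp_x\mathrm{KL}(W_x\|\mathrm{unif})$. Each divergence lies in $[0,\ln K]$ and has bounded mean, so its variance is $O(\ln N)$.

A row's distortion has second moment at most $\mathbb E\sum_kw^{s_*}_kZ_k^2\le\mathbb EZ^2$. The last step is Chebyshev's sum inequality, since higher-cost cells receive smaller weights. As $\mathbb E\sum p_x^2=O(1/N)$, both $p$-weighted sums fluctuate by $O(\eta)=o(\epsilon)$. So $W$ serves w.h.p.

The sensor is determined by an array of $NK$ independent cells. The log-probability of a cell has variance $O(\ln^2N)$. By Chebyshev's inequality, w.h.p. the observed array has probability at least $\exp[-(1+\gamma)NKh(\epsilon/m^2)]$. The number of such arrays is at most the reciprocal of this bound, and their sensors form the required repertoire. ∎

Running this construction with $\sqrt{\epsilon\eta}$ in place of $\epsilon$, and using the end of Step 1, shows that the environment's rate-distortion function is $\bar R+o(\epsilon)$ w.h.p.

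### C. Proof of Theorem 2

Write $F(G)=ae^{-\lambda G}+(1-a)M(sG)$, and let $J(a,s,\lambda)$ be the expression in braces in (4). Its supremum over $(s,\lambda)$ is lower semicontinuous in $a$, so the minimum exists. We have

$$0\le-\ln F(G)\le(\lambda+s\mu)G,\qquad -\mathbb E\ln M(sG)=o(s)\quad(s\to\infty),$$

the latter because $0$ is in the support of $\rho$. At $\theta=0$, sending $\lambda\to\infty$ gives $\sup J=b_c(D)-\ln(1-a)$. Thus $b(0,D)=b_c(D)$, attained at $a=0$.

*Lower bound.* By compactness, there is a $T$ such that each $a$ has some $(s,\lambda)\in[0,T]^2$ with $J>b(\theta,D)-\gamma$. Let $\mathcal T$ be the event that

- $|N^{-1}\sum_xG_x-1|\le N^{-1/4}$ and $\max_xp_x\le(\ln N)^2/N$;
- $N^{-1}\sum_x\ln F(G_x)$ is within $\gamma$ of its mean for all $(a,s,\lambda)\in[0,1]\times[0,T]^2$.

This holds w.h.p. The second condition is the uniform law of large numbers for a compact, continuous, dominated family.

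Fix $W$. Put $t_x=W_{xx}$ and $a=N^{-1}\sum t_x$, and choose $(s,\lambda)$ for this $a$. Data processing, applied to the event that percept and state coincide, gives

$$I_W\ge\Big(\sum_xp_xt_x\Big)\ln\frac1{\max_xp_x}-\ln2.$$

So if $W$ serves and $\mathcal T$ holds, then

$$\sum_xp_xt_x\le\theta+o(1).\tag{C1}$$

On that event, the independent variables

$$\xi_x=\exp\Big[-G_x\Big(\lambda t_x+s\sum_yW_{xy}d_{xy}\Big)\Big]\Big/F(G_x)$$

have product at least $e^{N(b(\theta,D)-3\gamma)}$.

Jensen's inequality gives $M(ws)\le M(s)^w$ for $w\in[0,1]$. Hence

$$\mathbb E\Big[e^{-sG_x\sum_yW_{xy}d_{xy}}\Bigm|G_x\Big]\le M(sG_x)^{1-t_x}.\tag{C2}$$

By the weighted arithmetic–geometric mean inequality,

$$\mathbb E\xi_x\le\mathbb E\,\frac{t_xe^{-\lambda G}+(1-t_x)M(sG)}{F(G)}.$$

The right sides average to one over $x$, so their product is at most one. Markov's inequality now gives $\mathbb P(W\text{ serves},\mathcal T)\le e^{-N(b(\theta,D)-3\gamma)}$.

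*Upper bound.* We use Shannon's covering argument [14] in the following form.

**Lemma.** *Let $(V_x,\omega_x)$ be i.i.d. pairs, and let $\nu$ be a law such that $J_0=\mathbb E\ln\frac{dP(\omega\mid V)}{d\nu}$ is finite. Suppose that $(V^N,\omega^N)$ has some property w.h.p. Then there is a list of $\lceil e^{N(J_0+2\gamma)}\rceil$ words such that, w.h.p., $V^N$ has that property with some word on the list.*

*Proof.* Add the requirement that the log-likelihood ratio be at most $N(J_0+\gamma)$. The property still holds w.h.p. So, w.h.p. over $V^N$, suitable words have conditional probability at least $\frac12$, and hence $\nu^{\otimes N}$-probability at least $\frac12e^{-N(J_0+\gamma)}$. A list drawn independently from $\nu^{\otimes N}$ then contains one w.h.p. Some fixed list does at least as well. ∎

Take the minimizing $a$ in (4). It is less than one, because $a=1$ gives an infinite supremum when $\theta<1$. For this $a$, the supremum is finite and convex, hence continuous, in $\theta,D>0$. When $a=0$ it does not depend on $\theta$.

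We may therefore choose $0<D'<D$ and $0<\theta'<\theta$ so that the supremum increases by less than $\gamma$. If $\theta=0$, we instead keep $\theta'=a=\lambda=0$. The new supremum is attained at some $(s,\lambda)$, where

$$-\partial_\lambda\mathbb E\ln F\le\theta',\qquad-\partial_s\mathbb E\ln F\le D',\tag{C3}$$

with equality whenever the corresponding multiplier is positive.

Let $\omega\in\{*,1,\dots,K\}$, with $\nu(*)=a$ and $\nu(k)=(1-a)/K$. Given $V=(G,Z_1,\dots,Z_K)$, set

$$P(*\mid V)=\frac{ae^{-\lambda G}}{F_K},\qquad P(k\mid V)=\frac{(1-a)e^{-sGZ_k}}{KF_K},$$

where $F_K$ normalizes. As $K\to\infty$, $F_K\to F(G)$ almost surely.

The expectations $\mathbb E[G;\omega=*]$ and $\mathbb E[GZ_\omega;\omega\ne*]$ converge to the two left sides of (C3). The divergence $J_0$ converges to the new supremum. Passing to the limit is justified because, given $V$, each integrand is at most a constant times $G(1+K^{-1}\sum Z_k)$, which is bounded in $L^2$. Fix a large $K$.

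A word $\omega^N$ defines a deterministic sensor: send $x$ to itself if $\omega_x=*$, and to $\omega_x$ otherwise. Its rate is at most its output entropy, which is at most

$$\ln(2K)+\Big(\sum_{x:\,\omega_x=*}p_x\Big)\ln N.$$

By the law of large numbers, it serves w.h.p. The lemma gives $\limsup B_N/N\le b(\theta,D)+4\gamma$, proving (4).

*The three consequences.* When $\theta=0$, the construction has rate at most $\ln K$. This is statement 1.

For the others, condition on all the $G_x$ and apply Chernoff's bound to $D_W$. Use (C1), (C2) and $-\ln M(sG_x)\le s\mu G_x$. For each fixed $s$, w.h.p. over the $G_x$, every sensor serves with conditional probability at most

$$\exp\Big\{N\big[s(D+\mu\theta)+\mathbb E\ln M(sG)+o(1)\big]\Big\}.$$

Therefore

$$\liminf B_N(R_N,D)/N\ge b_c(D+\mu\theta).\tag{C4}$$

The function $b_c$ is continuous and positive on $(0,\mu)$. This gives statement 2 and the lower bound in statement 3.

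For the matching sensor, adapted from Ref. [3], report $x$ with probability $t>1-D/\mu$ and a fixed percept otherwise. Its rate is at most $t\ln N$ by convexity. Its distortion tends in probability to $(1-t)\mu<D$. ∎

### D. Proof of Theorem 3

*Upper bound.* Take $(K,q,w)$ admissible at $(R-\gamma,D-\gamma)$, with $I(V;w)$ finite. Draw a vector $w_x$ for each row. The resulting sensor has rate at most $\sum_xp_x\mathrm{KL}(w_x\|q)$, so it serves w.h.p. Apply the lemma with $\nu$ the law of $w$.

*Reducing to finitely many percepts.* For the lower bound, pass to a subsequence on which $B_N/N$ tends to its lower limit $b$, which we may assume finite. We use a sampling argument in the manner of Maurey. Fix $T>1$ and $K$, and let $f(t)=t\ln t-t+1$.

Suppose $W$ serves a given environment. Draw $y_1,\dots,y_K$ independently from $q=pW$, and set

$$\ell_{xk}=\min\{T,W_{xy_k}/q_{y_k}\},\qquad\bar\ell_x=\frac1K\sum_k\ell_{xk}.$$

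Consider the three nonnegative statistics

$$\sum_x\frac{p_x}K\sum_kf(\ell_{xk}),\qquad\sum_x\frac{p_x}K\sum_k\ell_{xk}d_{xy_k},\qquad\sum_xp_x|\bar\ell_x-1|.\tag{D1}$$

Their expectations are at most $R$, $D$ and $\tau=(R+1)/\ln T+T/\sqrt K$. For the third, the positive part of $\ln(W_{xy}/q_y)$ has mean at most $R+1$, so truncation removes mass at most $(R+1)/\ln T$.

Choose $T$ large, and then $K$ large. The first statistic concentrates, being an average of $K$ bounded i.i.d. terms. The second is at most $D+\gamma/2$ with probability at least $\gamma/(2D+\gamma)$. The third exceeds $\sqrt\tau$ with probability at most $\sqrt\tau$. Some $q_{y_k}$ is below $N^{-2}$ with probability at most $K/N$.

Hence there are labels with all $q_{y_k}\ge N^{-2}$ for which the statistics are at most $R+\gamma/2$, $D+\gamma/2$ and $\sqrt\tau$. Round each $q_{y_k}$ up to a multiple of $N^{-3}$. This does not raise the second statistic, and changes the others by $o(1)$.

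*Passing to one row.* W.h.p., $N^{-1}\sum G_x=1+o(1)$. Also w.h.p., uniformly over all sets of at most $K$ columns, the empirical law of $G_x$ and the costs in those columns is within $o(1)$ of the product law, in a metric for weak convergence. This follows from Hoeffding's inequality and a union bound, applied to a countable convergence-determining family of bounded functions. Call the combined event $\mathcal T$.

There are at most $e^{B_N}N^{4K}$ choices of sensor, labels and rounded weights. One fixed choice therefore satisfies the bounds on an event $\mathcal E\subset\mathcal T$ with

$$\mathbb P(\mathcal E)\ge\tfrac\delta2\,e^{-B_N}N^{-4K}.$$

For that choice, the vectors $\ell_x$ are deterministic. Pass to a subsequence on which the pattern of repeated labels is constant.

Discard the rows indexed by labels, leaving $n\ge N-K$ rows. Let $V_x$ consist of $G_x$ and the costs in the distinct chosen columns. These vectors are i.i.d. with some law $P$. Condition on $\mathcal E$ and choose a remaining row $X$ uniformly. Superadditivity of divergence from a product law gives

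$$I(V_X;\ell_X)\le\frac1n\sum_x\mathrm{KL}\big(\mathrm{law}(V_x\mid\mathcal E)\,\|\,P\big)\le\frac1n\ln\frac1{\mathbb P(\mathcal E)}\le b+o(1).$$

Take a weak subsequential limit $(V,\ell)$. By the definition of $\mathcal T$, the vector $V$ has law $P$. Lower semicontinuity gives $I(V;\ell)\le b$. By Fatou's lemma, the three bounds on (D1) persist with $\sum_xp_x(\cdot)$ replaced by $\mathbb E[G\,\cdot]$.

Finally, set

$$w_k=\frac1K\Big(\frac{\ell_k}{\max(1,\bar\ell)}+(1-\bar\ell)_+\Big).$$

The identity $K^{-1}\sum_kf(\ell_k)=\bar\ell\,\mathrm{KL}(\ell/(K\bar\ell)\,\|\,\mathrm{unif})+f(\bar\ell)$ and convexity give

$$\mathrm{KL}(w\|\mathrm{unif})\le\frac1K\sum_kf(\ell_k).$$

By Cauchy–Schwarz, the term $(1-\bar\ell)_+$ adds at most $(\sqrt\tau\,\mathbb EZ^2)^{1/2}$ to the distortion. This is below $\gamma/2$ for small $\tau$. Merging repeated labels preserves distortion and cannot increase divergence. The result is admissible at $(R+\gamma,D+\gamma)$ and has $I(V;w)\le b$. ∎

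### E. Proof of Theorem 4

*Known frequencies.* Appendix A and the proof of (C4) both condition on $p$. They therefore allow each sensor to be a measurable function of $p$, and the constructions remain available.

A block code of length $n$ with at most $e^{nR}$ messages induces the sensor $W_{xy}=n^{-1}\sum_i\mathbb P(Y_i=y\mid X_i=x)$. This depends on the environment only through $p$. It has the code's distortion, and $I_W\le R$ by the usual rate-distortion converse [14].

*Hints.* In the first case of Step 3, define $\iota$ by the conditional probability of the cell given its hint. Its mean is the new $h$, and its second moment is still $O(\ln^2N)$. So $\mathcal T$ still holds w.h.p.

Given $p$ and all hints, the sensor is fixed and the entries remain independent. Each cell vector allowed by $\mathcal T_y$ has conditional probability at most $e^{-(1-\gamma)nh}$. Steps 3 and 4 thus hold conditionally.

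In Appendix B, count the arrays by their conditional probabilities. Refining the cells adds at most $\ln m=o(h)$ to their conditional entropy. The artificial diagonal receives artificial hints, which can be fixed at favorable values by averaging.

*Inspections.* The construction in Appendix B reads at most $NK$ costs. Conversely, condition on $p$, the learner's random seed and its observations. Its sensor, and hence $\hat u$, is then fixed. The uninspected costs are still i.i.d.

Since $\rho$ is not a point mass, there is a $c>0$ with $\mathbb P(|e^{-\beta Z/2}-t|\ge c)\ge c$ for every real $t$. Suppose column $y$ has at least $\gamma N$ uninspected entries in $A\setminus\{y\}$. By Hoeffding's inequality, the sum in (A4) is then at least $c_\gamma N$, except with exponentially small probability. Since $\epsilon\to0$, w.h.p. no such column is memorized.

By Step 2, a serving sensor has at least $k$ memorized columns on $\mathcal T_0$. The learner therefore needs a budget of at least $k(1-\gamma'-\gamma)N$ inspections. Letting $\gamma\to0$ completes the proof. ∎
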